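# Noise-Level KL Rates for Schrödinger Bridge Surrogates by Tempering and Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

A prior on 3D objects can be reweighted by annealed scores of its $N$ rendered slices. Chen, Xu and Singh compared the resulting surrogate $\Pi_\sigma$ with the multi-marginal Schrödinger bridge $P^\star$. They proved $\mathrm{KL}(\Pi_\sigma\|P^\star)=O(N\sigma^2)$ at noise level $\sigma$, assuming noise alignment, Wasserstein screening and two conditional concentration bounds. We give a simpler, self-contained proof. Under alignment, the surrogate is a geometric mixture of the prior and the bridge. For a fixed bridge problem, the rate then follows from one identity and Jensen's inequality. The other three assumptions are not needed, and the rate improves to $o(\sigma^2)$. We obtain the explicit bound, which is uniform in $N$, from one derivative along the heat flow and a one-line recursion. Its hypotheses and constants are exactly the original ones. Beyond calculus and basic measure theory, we quote only Pinsker's inequality.

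## 1 Introduction

Diffusion models trained on 2D images are often used to guide the generation of 3D volumes. Chen, Xu and Singh [1] model this practice by a *surrogate* law, in which a prior on volumes is tilted by slice scores whose strength depends on a noise level. They compare it with the *bridge*, the law nearest to the prior that has the prescribed slice marginals. Their main theorem bounds the gap in terms of the noise level.

Their proof, the only one we know, has four stages. It factors the bridge marginals over the fibers of each renderer and decomposes a correction field along a noisy filtration. It then controls the increments by Gaussian isoperimetric concentration and reassembles them. We ask:

> How much of this is needed for the rate, and how much for the explicit constants?

**Why a shorter route exists.** The noise level enters the surrogate through a single exponent. If the surrogates converge to the bridge in the sense assumed in [1], each surrogate density is a normalized power of the bridge density. Comparing a density with its powers is a convexity problem, and dependence between slices plays no part in it. Dependence matters only for the explicit constants, where it is enough to follow one exponential moment.

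### 1.1 The two laws

Let $p_0$ be a prior on a standard Borel space $\Theta$, and let $S_1,\dots,S_N:\Theta\to\mathcal X\subseteq\mathbb R^d$ be Borel renderers. Each target marginal $q_i$ is equivalent to $\mu_i^0=(S_i)_\#p_0$, with finite log-ratio $\ell_i=\log(dq_i/d\mu_i^0)$. Fix $\sigma_{\rm data}>0$ and positive weights $w_i$ summing to one. We index the surrogate by its noise level $\sigma>0$, written $\sigma(\tau)$ in [1], and put $\beta_\sigma=(\sigma^2+\sigma_{\rm data}^2)^{-1}$.

The bridge $P^\star$ minimizes $\mathrm{KL}(P\|p_0)$ subject to $(S_i)_\#P=q_i$ for all $i$. The two laws have densities

$$
\frac{d\Pi_\sigma}{dp_0}\propto\exp\Big(\beta_\sigma\sum_{i=1}^N w_i\ell_i(S_i)\Big),
\qquad
\frac{dP^\star}{dp_0}\propto\exp\Big(\sum_{i=1}^N\varphi_i(S_i)\Big). \tag{1}
$$

We keep the standing conditions of [1, Assumptions 1–4]. The bridge exists, satisfies $\mathrm{KL}(P^\star\|p_0)<\infty$, and has the form (1) with finite measurable $\varphi_i$. Both normalizers lie in $(0,\infty)$.

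The slice corrections and the correction field are

$$
g_{i,\sigma}=\beta_\sigma w_i\ell_i-\varphi_i,\qquad h_\sigma=\sum_{i=1}^N g_{i,\sigma}(S_i). \tag{2}
$$

We say that $g_{i,\sigma}$ has Lipschitz bound $L_{i,\sigma}$ if it agrees $\mu_i^0$-a.e. with an $L_{i,\sigma}$-Lipschitz function on $\mathbb R^d$. *Noise alignment* is the condition $\max_iL_{i,\sigma}\le c_L\sigma$.

### 1.2 Proof overview and main results

The theorem of [1] has an asymptotic part and a quantitative part. We prove each directly.

**Informal Theorem 1 (Rate from alignment alone).** If noise alignment holds along a sequence of noise levels tending to zero, then for every $\sigma>0$,

$$
\mathrm{KL}(\Pi_\sigma\|P^\star)\le\frac{\sigma^2}{\sigma_{\rm data}^2}\,\mathrm{KL}(P^\star\|p_0).
$$

Moreover, the left side is $o(\sigma^2)$ as $\sigma\downarrow0$ (Theorem 2.1).

**Informal Theorem 2 (Explicit constants).** Under the Lipschitz, screening and concentration assumptions of [1], the field $h_\sigma$ is sub-Gaussian with the same variance proxy $v$ as there, and $\mathrm{KL}(\Pi_\sigma\|P^\star)\le v/2$. With alignment and uniform controls, this is $O(N\sigma^2)$ uniformly in $N$ (Theorems 3.2 and 4.1, Corollary 4.2).

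All total-variation bounds follow from Pinsker's inequality [2]:

$$
\|\mu-\nu\|_{\rm TV}:=\sup_A|\mu(A)-\nu(A)|\le\sqrt{\mathrm{KL}(\mu\|\nu)/2}.
$$

Our **contributions** concern the proofs.

**(a) A different mechanism for the rate.** The argument in §2 uses no added noise, filtration, transport distance or concentration inequality.

**(b) A short proof at full strength.** In §§3–4, which do not depend on §2, we prove Theorem 3.1, Theorem 4.1 and Corollary 4.2 of [1]. We keep the order of conditioning used there, since the hypotheses are stated in terms of it. We drop the fiber factorization and the isoperimetric input, and one recursion replaces the increment, residual and martingale-sum lemmas.

**(c) Necessity of the analytic step.** The only analytic lemma we use can be recovered from the concentration theorem itself (§4). So its content cannot be removed from a full-strength proof.

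## 2 The surrogate is a tempered bridge

We begin with the rate for a fixed bridge problem. The hypothesis below is weaker than noise alignment, because it prescribes no speed of decay.

**Theorem 2.1 (Rate from alignment alone).** *Suppose $\max_iL_{i,\sigma}\to0$ along some sequence $\sigma\downarrow0$. Then for every $\sigma>0$,*

$$
\mathrm{KL}(\Pi_\sigma\|P^\star)\le\frac{\sigma^2}{\sigma_{\rm data}^2}\Big[\mathrm{KL}(P^\star\|p_0)-\mathrm{KL}(\Pi_\sigma\|p_0)\Big]. \tag{3}
$$

*The bracket tends to zero with $\sigma$. Hence $\mathrm{KL}(\Pi_\sigma\|P^\star)=o(\sigma^2)$ and $\|\Pi_\sigma-P^\star\|_{\rm TV}=o(\sigma)$.*

*Proof.* For $x,x'$ outside one $\mu_i^0$-null set, the bound $|g_{i,\sigma}(x)-g_{i,\sigma}(x')|\le L_{i,\sigma}\|x-x'\|$ holds along the whole sequence. Passing to the limit shows that $\sigma_{\rm data}^{-2}w_i\ell_i-\varphi_i$ is a.e. constant.

Put $\rho=dP^\star/dp_0$ and $t=\sigma_{\rm data}^2\beta_\sigma\in(0,1)$. Then (1) becomes

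$$
\frac{d\Pi_\sigma}{dp_0}=\frac{\rho^t}{Z_t},\qquad
\frac{d\Pi_\sigma}{dP^\star}=\frac{\rho^{t-1}}{Z_t},\qquad
Z_t=\mathbb E_{p_0}\rho^t=\mathbb E_{P^\star}\rho^{t-1}.
$$

The function $\log\rho$ is $\Pi_\sigma$-integrable, because $\rho^t|\log\rho|/(1+\rho)$ is bounded. It cancels in the following weighted sum, and Jensen's inequality bounds what remains:

$$
t\,\mathrm{KL}(\Pi_\sigma\|P^\star)+(1-t)\,\mathrm{KL}(\Pi_\sigma\|p_0)
=-\log\mathbb E_{P^\star}\rho^{t-1}
\le(1-t)\,\mathrm{KL}(P^\star\|p_0). \tag{4}
$$

Since $(1-t)/t=\sigma^2/\sigma_{\rm data}^2$, this is (3).

As $t\uparrow1$, dominated convergence with $\rho^t\le1+\rho$ gives $Z_t\to1$, so $\rho^t/Z_t\to\rho$ pointwise. Since $x\log x\ge-1/e$, Fatou's lemma gives $\liminf\mathrm{KL}(\Pi_\sigma\|p_0)\ge\mathrm{KL}(P^\star\|p_0)$. The bracket is nonnegative by (3), so it tends to zero. □

**What the bound gives.** Theorem 2.1 contains the rates $O(N\sigma^2)$ and $O(\sqrt N\sigma)$ for every fixed problem, with any positive implied constant. It can also detect faster decay. In the Gaussian example of [1, §4], we have $p_0=\mathcal N(c,I_4)$, $P^\star=\mathcal N(-c,I_4)$ and $\sigma_{\rm data}=1/2$. The true gap is $2(1-t)^2\|c\|^2$ and the bracket is $2(1-t^2)\|c\|^2$. The right side of (3) is therefore $2+4\sigma^2$ times the true gap, and has the correct order $\sigma^4$.

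How small $\sigma$ must be for the asymptotic statement depends on the problem. The next two sections give the bound that holds at each noise level, uniformly over families of problems.

## 3 The correction field can be averaged out slice by slice

Fix $\sigma$ and drop it from the subscripts of $g$, $h$ and $L$.

**Setup.** Fix $\xi>0$. Draw $\theta\sim\Pi_\sigma$ and $\zeta_1,\dots,\zeta_N\sim\mathcal N(0,\xi^2I_d)$, all independent. Put $Y_i=S_i(\theta)$ and $U_i=Y_i+\zeta_i$. We say that $W$ *has proxy $s^2$ given $V$* if, for every $\lambda\in\mathbb R$,

$$
\mathbb E[e^{\lambda W}\mid V]\le\exp\big(\lambda\,\mathbb E[W\mid V]+\lambda^2s^2/2\big)\quad\text{a.s.}
$$

Conditions (i)–(iv) below are Assumptions 5–8 of [1]. Appendix A matches the notation.

**(i) Lipschitz corrections.** Each $g_j$ has Lipschitz bound $L_j$. From now on, $g_j$ denotes the chosen Lipschitz version on $\mathbb R^d$.

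**(ii) Screening.** There is a nonnegative sequence $\gamma$ with $\gamma(0)=1$, and for all $i,j$ a version $K_{j|i}(z,u)$ of the law of $Y_j$ given $(U_{<i},U_i)=(z,u)$, with the following property. For almost every $z$ and all $u,u'\in\mathbb R^d$, these laws have finite first moments and

$$
W_1\big(K_{j|i}(z,u),K_{j|i}(z,u')\big)\le\gamma(|j-i|)\,\|u-u'\|.
$$

Here $W_1$ is the infimum of $\mathbb E\|V-V'\|$ over couplings $(V,V')$ of the two laws.

To state the next condition, define

$$
a_i=\sum_{j=1}^NL_j\gamma(|j-i|),\qquad
\Phi_i(z,u)=\sum_{j=1}^N\int g_j\,dK_{j|i}(z,u),
$$

with $\Phi_i=0$ at the exceptional values of $z$. Every coupling satisfies $|\mathbb Eg_j(V)-\mathbb Eg_j(V')|\le L_j\mathbb E\|V-V'\|$. Taking infima and summing over $j$ shows that

$$
\Phi_i(z,\cdot)\ \text{is } a_i\text{-Lipschitz}. \tag{5}
$$

**(iii) Latent concentration.** The random variable $H_i=\int\Phi_i(U_{<i},Y_i+x)\,\mathcal N(0,\xi^2I_d)(dx)$ has proxy $a_i^2\kappa_i^2$ given $U_{<i}$.

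**(iv) Posterior concentration.** Each $Y_j$ is integrable, and $h$ has proxy $r^2=C_{\rm post}\xi^2\sum_jL_j^2$ given $U_{\le N}$.

**The cost of averaging.** Conditions (iii) and (iv) bound how much an exponential moment changes when a variable is replaced by its conditional mean. We need the same kind of bound for averaging over $\zeta_i$. It is classical (see §5), and we prove it by performing the average gradually.

**Lemma 3.1 (Averaging the noise).** *If $F:\mathbb R^d\to\mathbb R$ is $a$-Lipschitz and $\zeta\sim\mathcal N(0,\xi^2I_d)$, then*

$$
\mathbb Ee^{F(\zeta)}\le\exp\big(\mathbb EF(\zeta)+a^2\xi^2/2\big).
$$

*Proof.* Let $Z$ be standard Gaussian. For $0\le s\le\xi^2$, put

$$
F_s(x)=\mathbb EF\big(x+\sqrt{\xi^2-s}\,Z\big),\qquad J(s)=\mathbb Ee^{F_s(\sqrt s\,Z)}.
$$

Each $F_s$ is $a$-Lipschitz. By dominated convergence, $J$ is continuous, with $J(0)=e^{\mathbb EF(\zeta)}$ and $J(\xi^2)=\mathbb Ee^{F(\zeta)}$.

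Let $k_s$ be the density of $\sqrt s\,Z$. For $0<s<\xi^2$, the function $F_s=F*k_{\xi^2-s}$ is smooth, with $\partial_sF_s=-\frac12\Delta F_s$ and $\partial_sk_s=\frac12\Delta k_s$. Differentiate $J=\int e^{F_s}k_s$ and integrate by parts:

$$
J'(s)=\frac12\int\big(\Delta e^{F_s}-e^{F_s}\Delta F_s\big)k_s
=\frac12\int\|\nabla F_s\|^2e^{F_s}k_s\le\frac{a^2}{2}J(s).
$$

Both operations are valid because, locally uniformly in $s$, the function $F_s$ has bounded first and second spatial derivatives, while $k_s$ and its derivatives have Gaussian decay. Integrating $(\log J)'\le a^2/2$ finishes the proof. □

**Theorem 3.2 (Concentration of the field).** *Under (i)–(iv), for every $\lambda\in\mathbb R$,*

$$
\log\mathbb Ee^{\lambda(h-\mathbb Eh)}\le\frac{\lambda^2v}{2},
\qquad v=r^2+\sum_{i=1}^Na_i^2(\kappa_i^2+\xi^2). \tag{6}
$$

*Proof.* The field $h=\sum_jg_j(Y_j)$ is integrable by (i) and (iv). Let $M_i=\mathbb E[h\mid U_{\le i}]$, so that $M_i=\Phi_i(U_{<i},Y_i+\zeta_i)$ for $i\ge1$. Since $\zeta_i$ is independent of $(U_{<i},Y_i)$, we have $H_i=\mathbb E[M_i\mid U_{<i},Y_i]$. Hence $\mathbb E[H_i\mid U_{<i}]=M_{i-1}$.

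Write $\Psi(W)=\log\mathbb Ee^{\lambda W}\in(-\infty,\infty]$. Integrate out $\zeta_i$ using (5) and Lemma 3.1, and then integrate out $Y_i$ using (iii):

$$
\Psi(M_i)\le\Psi(H_i)+\tfrac12\lambda^2a_i^2\xi^2
\le\Psi(M_{i-1})+\tfrac12\lambda^2a_i^2(\kappa_i^2+\xi^2). \tag{7}
$$

The recursion starts at $\Psi(M_0)=\lambda\mathbb Eh$, and (iv) gives $\Psi(h)\le\Psi(M_N)+\lambda^2r^2/2$. Chaining these inequalities gives (6). □

## 4 The explicit KL bound and the uniform rate

The divergence we want is the left side of (6) at $\lambda=-1$.

**Theorem 4.1 (Bound at a fixed noise level).** *Under (i)–(iv),*

$$
\mathrm{KL}(\Pi_\sigma\|P^\star)\le\frac v2,\qquad\|\Pi_\sigma-P^\star\|_{\rm TV}\le\frac{\sqrt v}{2}.
$$

*Proof.* Dividing the densities in (1) gives $dP^\star/d\Pi_\sigma=e^{-h}/\mathbb Ee^{-h}$. Thus $\mathrm{KL}(\Pi_\sigma\|P^\star)=\mathbb Eh+\log\mathbb Ee^{-h}$. Apply (6) with $\lambda=-1$, and then Pinsker's inequality. □

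**Corollary 4.2 (Uniform noise-level rate).** *Suppose that (i)–(iv) hold with $\xi=\sigma$ at each noise level considered, and that*

$$
\max_i\kappa_i\le K_{\rm data},\qquad\max_iL_i\le c_L\sigma,\qquad
\sum_{m\ge1}\gamma(m)\le\Gamma_1,\qquad C_{\rm post}\le C_{\rm post}^{\max}.
$$

*Then at each of these levels,*

$$
\mathrm{KL}(\Pi_\sigma\|P^\star)\le\frac{Nc_L^2\sigma^2}{2}
\Big[(1+2\Gamma_1)^2(K_{\rm data}^2+\sigma^2)+C_{\rm post}^{\max}\sigma^2\Big]. \tag{8}
$$

*If the four constants do not depend on $\sigma$, then $\mathrm{KL}(\Pi_\sigma\|P^\star)=O(N\sigma^2)$ and $\|\Pi_\sigma-P^\star\|_{\rm TV}=O(\sqrt N\sigma)$ as $\sigma\downarrow0$. If they do not depend on $N$ either, both rates are uniform in $N$.*

*Proof.* Each positive value of $|j-i|$ arises from at most two indices $j$, so $a_i\le c_L\sigma(1+2\Gamma_1)$. Also $r^2\le NC_{\rm post}^{\max}c_L^2\sigma^4$. Substitute these bounds in Theorem 4.1. □

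Inequality (8) is inequality (30) of [1], so the proof of the full theorem is complete.

**A Gaussian example shows what must remain.** One might hope to remove Lemma 3.1 as well. However, the statement of Theorem 3.2 already contains it. Let $c$ be the least proxy valid for all $1$-Lipschitz functions of a standard Gaussian vector in $\mathbb R^d$. A crude moment estimate gives $c\le2d$. Applying Theorem 3.2 to one Gaussian slice then gives $c\le(1+\xi^2)^2$ for every $\xi>0$, as verified in Appendix B. Hence $c\le1$, which is Lemma 3.1 after scaling. Any proof of (6) with these constants therefore also proves sharp, dimension-free Gaussian concentration.

## 5 Related work

**The original proof.** The model, the hypotheses and the statements of Theorems 3.2 and 4.1 and Corollary 4.2 are due to Chen, Xu and Singh [1]. So are the functions $\Phi_i$ and $H_i$, the Lipschitz bound (5), the order of conditioning in (7), and the deductions in §4. The form (2) of the corrections appears in their introduction. They also observe that alignment makes the zero-noise surrogate equal to the bridge, and derive a $\sigma^4$ rate from this under further concentration bounds. Section 2 shows that this observation gives the $\sigma^2$ rate with no concentration bounds at all. The two treatments compare as follows.

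| Step | In [1] | Here |
|---|---|---|
| Rate for a fixed problem | The whole argument, with four uniform controls | Identity and Jensen bound (4), with alignment only |
| Density ratio | Fiber disintegration and factorization (B.6, B.7, C.3, C.5) | Quotient of the densities in (1) |
| Gaussian noise | Quoted isoperimetric concentration (B.9) | One derivative, computed in full |
| Combining slices | Kernel, increment, residual and martingale-sum results (B.2–B.5, D.6–D.9) | Recursion (7) |

**Geometric tempering.** The equality in (4) is part of the variational description of Rényi divergence; see van Erven and Harremoës [3, Theorem 30]. For a general tempering path, the bound (3) without its subtracted term is the one-step case of a mirror-descent estimate of Chopin, Crucinio and Korba [4, Proposition 1 and (12)]. We claim no novelty for these inequalities, only for their application to the bridge surrogate.

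**Concentration under dependence.** Recursion (7) is an uncentered form of the martingale method. Its combination with Wasserstein bounds on conditional laws appears in Djellout, Guillin and Wu [5, Theorem 2.11] and Kontorovich and Raginsky [6, Theorem 4.3].

**Gaussian concentration.** The proof of Lemma 3.1 is the heat-equation form of the Brownian argument associated with Cirel'son, Ibragimov and Sudakov [7] and with Maurey (see [8]). Semigroup arguments of this kind are presented by Ledoux [9].

## 6 Conclusions

The noise-level theorem combines two facts. For a fixed problem, alignment places the surrogate on the geometric path from the prior to the bridge, and convexity gives the rate. For bounds uniform in $N$, screening makes each conditional prediction Lipschitz, and the costs of averaging out the slices add up. Treated separately, each fact has a short and complete proof.

**Open questions.** Theorem 2.1 alone gives a uniform $O(N\sigma^2)$ bound for any aligned family with $\mathrm{KL}(P^\star\|p_0)=O(N\sigma_{\rm data}^2)$. It would be useful to know which rendering models satisfy this entropy condition, since it involves no conditional kernels. Alignment itself remains restrictive, because it forces the zero-noise surrogate to be exact.

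## References

[1] H. Chen, S. Xu and V. Singh. Noise-level KL rates for multi-marginal Schrödinger bridge surrogates. *NeurIPS*, 2026.

[2] T. M. Cover and J. A. Thomas. *Elements of Information Theory*, 2nd edition. Wiley, 2006.

[3] T. van Erven and P. Harremoës. Rényi divergence and Kullback–Leibler divergence. *IEEE Transactions on Information Theory*, 60(7), 2014. arXiv:1206.2459.

[4] N. Chopin, F. R. Crucinio and A. Korba. A connection between tempering and entropic mirror descent. *ICML*, 2024. arXiv:2310.11914.

[5] H. Djellout, A. Guillin and L. Wu. Transportation cost-information inequalities and applications to random dynamical systems and diffusions. *Annals of Probability*, 32(3B):2702–2732, 2004.

[6] A. Kontorovich and M. Raginsky. Concentration of measure without independence: a unified approach via the martingale method. arXiv:1602.00721, 2016.

[7] B. S. Cirel'son, I. A. Ibragimov and V. N. Sudakov. Norms of Gaussian sample functions. In *Proceedings of the Third Japan–USSR Symposium on Probability Theory*, Lecture Notes in Mathematics 550. Springer, 1976.

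[8] G. Pisier. Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Lecture Notes in Mathematics 1206. Springer, 1986.

[9] M. Ledoux. *The Concentration of Measure Phenomenon*. American Mathematical Society, 2001.

## A Matching the conventions

The proofs above do not use this appendix. It confirms that our hypotheses are those of [1].

**Corrections.** The formal statements in [1] write the slice correction as $f_i-(1-\beta_\sigma w_i)\ell_i$, where

$$
e^{f_i(S_i)}=\mathbb E_{p_0}\Big[\exp\sum_{j\ne i}\varphi_j(S_j)\,\Big|\,S_i\Big].
$$

Let $Z_\star$ be the bridge normalizer. Conditioning $dP^\star/dp_0$ on $S_i$ and using $(S_i)_\#P^\star=q_i$ gives $e^{\ell_i}=e^{\varphi_i+f_i}/Z_\star$, $\mu_i^0$-a.e. Their correction is therefore $g_{i,\sigma}+\log Z_\star$ a.e. Additive constants affect neither (i)–(iv) nor the conclusions.

**Kernels.** In [1], the screening kernels are $\sigma(U_{<i})\otimes\mathcal B(\mathbb R^d)$-measurable. By the Doob–Dynkin lemma, they are Borel functions of $(U_{<i},u)$, as in (ii). The identity imposed there for bounded test functions says that they are conditional laws of $Y_j$. They consequently compute the conditional expectation of every integrable function of $Y_j$.

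## B Verification of the Gaussian example

We derive $c\le1$ from the statement of Theorem 3.2, without using Lemma 3.1. Let $G=\mathcal N(0,I_d)$, let $Z,Z'\sim G$ be independent, and let $g$ be $1$-Lipschitz.

**A crude bound.** We have $\mathbb E\|Z-Z'\|^{2k}\le(2d)^k(2k-1)!!$. Jensen's inequality, symmetry and the power series of $\cosh$ give

$$
\mathbb Ee^{\lambda(g(Z)-\mathbb Eg(Z))}\le\mathbb E\cosh\big(\lambda\|Z-Z'\|\big)\le e^{d\lambda^2}.
$$

Thus $c\le2d<\infty$.

**Bridge and surrogate.** Take $N=1$, $\Theta=\mathbb R^d$, $S_1=\mathrm{id}$ and $\sigma=\sigma_{\rm data}=1$. Let $p_0\propto e^gG$ and $q_1\propto e^{-g}G$. Then $P^\star=q_1$, and we may take $\varphi_1=\ell_1=-2g+\text{const}$. The standing conditions hold. Since $\beta_\sigma=1/2$, we get $\Pi_\sigma=G$ and $h=g+\text{const}$.

**Screening and concentration.** Put $\eta=(1+\xi^2)^{-1}$. The law of $Y_1$ given $U_1=u$ is $\mathcal N(\eta u,\eta\xi^2I_d)$. So (i) and (ii) hold with $L_1=a_1=1$, and $H_1$ is an $\eta$-Lipschitz function of $Y_1$. By the definition of $c$, conditions (iii) and (iv) hold with $\kappa_1^2=c\eta^2$ and $C_{\rm post}=c\eta$.

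**The improved bound.** Theorem 3.2 applies to every such $g$, so

$$
c\le c\eta\xi^2+c\eta^2+\xi^2.
$$

Since $1-\eta\xi^2-\eta^2=\eta^2\xi^2$, this says $c\le(1+\xi^2)^2$. Letting $\xi\downarrow0$ gives $c\le1$. □
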